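\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\act}{act}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The switching complexity of multiple sparsity constrained control node scheduling in linear time-invariant networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex relaxation gives the best performance of a control node schedule under $L^0$ and $\ell^0$ constraints, but it does not say how often the nodes must be switched. We answer this question for continuous-time linear time-invariant systems. Every relaxed schedule can be replaced by a binary one that meets both constraints exactly, retains a fraction $1-\eps$ of the controllability Gramian in the semidefinite order, and has $O(n/\eps^2+\beta(d+\omega T)/\sqrt{\eps}+\nu)$ activations. Here $n$ is the state dimension, $\beta$ is the number of simultaneous control nodes, $d\le n$ is the degree of the minimal polynomial, $\omega$ is at most the largest imaginary part of an eigenvalue, $T$ is the horizon, and $\nu$ is at most the number of candidate nodes. The constant is absolute, so stiffness and ill-conditioning cost nothing. The bound is sharp in the worst case when $\eps$ is small, $d\ge2$, and $n\ge\eps^{-3}$. The main tool is a new sampling theorem for the solutions of a linear differential equation. It also gives exact steering with few pulses to targets that are reachable with a margin, with an application to time-invariant mobility networks.
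\end{abstract}

\begin{IEEEkeywords}
controllability Gramian, exponential sums, networked systems, sparse control, spectral sparsification
\end{IEEEkeywords}

\section{Introduction}\label{sec:introduction}
A large network can rarely be actuated at all of its nodes. If a small set of control nodes is fixed once and for all, then finding the smallest set that gives controllability is NP-hard~\cite{Ols14}, and the control energy may grow exponentially with the size of the network~\cite{PasZamBul14}. This has motivated \emph{control node scheduling}, where the set is allowed to move; see the survey~\cite{survey}. Every move has a price, however, since an actuator must be started or a team dispatched. The value of scheduling therefore depends on how many moves it takes.

For continuous-time systems, scheduling under a limit on the active time (an $L^0$ constraint) was studied in~\cite{IkeKas18,Ols19}. Ikeda, Sakurama, and Kashima~\cite{ISK} gave each node its own time budget and added a limit on the number of simultaneously active nodes (an $\ell^0$ constraint). They proved that the convex relaxation is exact for the trace of the controllability Gramian under a nondegeneracy condition. This was extended to differentiable metrics in~\cite{OIK}, under a condition on the optimal solution. These results do not bound the number of switchings.

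Three other lines of work come close to this question. First, the switchings of an exactly optimal control can be bounded by counting zeros. For maximum hands-off control with $m$ inputs and no $\ell^0$ constraint, this gives $2nm(1+T\omega_0/\pi)$, where $\omega_0$ is the largest imaginary part of an eigenvalue~\cite{NagQueNes16}; see also~\cite{DOM}. Such counts are made input by input. Second, sum-up rounding~\cite{SagBocDie12,YuAni21} and second-order discretization~\cite{Vel92} approximate relaxed controls on a fine grid. Their errors are additive and have system-dependent constants. An additive error bound controls the worst-case energy only when it is below the least eigenvalue of the Gramian, which is often exponentially small. Third, in discrete time, spectral sparsification~\cite{BSS} gives multiplicative guarantees for schedules that are sparse on average, with $1\pm\eps$ accuracy when inputs may be rescaled~\cite{SOJ}. Under a hard limit at each step, greedy methods give controllability or instance-dependent guarantees~\cite{BJT,CAR}.

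This paper determines the worst-case number of activations for the model of~\cite{ISK}. We prove that
\begin{equation}
 O\left(\frac{n}{\eps^2}+\frac{\beta(d+\omega T)}{\sqrt\eps}+\nu\right)
 \label{eq:law}
\end{equation}
activations retain a fraction $1-\eps$ of the Gramian of any relaxed schedule, in every direction of the state space (Theorem~\ref{thm:main}). The parameters are defined in Section~\ref{sec:formulation}. The system is any linear time-invariant one, both constraints hold exactly, and no input is rescaled. Hence the same bound applies to the trace, the determinant, and the average and worst-case energies. For small $\eps$, $d\ge2$, and $n\ge\eps^{-3}$, none of the terms in \eqref{eq:law} can be reduced by more than a constant factor (Theorem~\ref{thm:lower}). As a special case, consider a symmetric network in which any one node can be actuated at a time. Then $O(n)$ activations come within any fixed percentage of the optimum, for all edge weights and all horizons.

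The main difficulty is that the impulse responses may live on many unrelated time scales and may cancel almost completely. We show that they can nevertheless be sampled at $O((d+\omega T)/\sqrt\eps)$ instants, with an error at most $\eps$ times a \emph{doubly substochastic} average of the response itself (Theorem~\ref{thm:sampling}). The two marginals of this average correspond to the two sparsity constraints, which lets us charge the error to another feasible schedule. Bernstein inequalities for exponential sums have a long history~\cite{BorErd96,Erd17}, and Kro\'o~\cite{Kro21} used such inequalities to discretize norms, with mesh sizes that depend logarithmically on the size and separation of the exponents. Our mesh is adapted to the exponents, and for real exponents its size depends only on their number and the accuracy.

Section~\ref{sec:math} fixes notation, and Section~\ref{sec:formulation} states the problem. Section~\ref{sec:analysis} proves the sampling theorem and the upper and lower bounds, and gives examples. Section~\ref{sec:application} treats exact steering and mobility networks. Section~\ref{sec:conclusion} concludes.

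\section{Mathematical Preliminaries}\label{sec:math}
We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$ for an \emph{absolute} constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The value of $C$ may change from line to line. The Lebesgue measure of $E\subset\R$ is $|E|$. For a vector, $\|\cdot\|_{\ell^0}$ counts the nonzero entries and $\|\cdot\|_{\ell^1}$ sums their moduli. For a function, $\|\cdot\|_{L^0}$ is the measure of the set where it is nonzero and $\|\cdot\|_{L^1}$ is the integral of its modulus; both are summed over components. The semidefinite order is written $\succeq$.

A positive linear operator $K$ on $L^1(0,1)$ is called (doubly) \emph{substochastic} if
\[
 K1\le1,\qquad \int_0^1Ku\le\int_0^1u\quad\text{for all }u\ge0.
\]
Such inequalities between functions are understood almost everywhere. This class is closed under composition and countable convex combinations. The Cauchy--Schwarz inequality gives $(Ku)^2\le K(u^2)$ for bounded real $u$. A \emph{Schur kernel} is a function $k(t,s)\ge0$ whose integrals in $t$ and in $s$ are both $O(1)$. It defines an absolute multiple of a substochastic operator.

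We use the following form of the partial coloring theorem of Reis and Rothvoss~\cite{ReiRot20}. The linear constraints were introduced in~\cite{JRT}.

\begin{lemma}[{\cite[Theorem~1.1]{LWZ}}]\label{lem:coloring}
There is an absolute constant $c_0>0$ with the following property. Let $X_1,\dots,X_q\succeq0$ be $p\times p$ matrices with $\sum_eX_e\preceq\Id$, and let $\mathcal H\subset\R^q$ be a subspace of dimension at least $4q/5$. Then some $x\in\mathcal H\cap[-1,1]^q$ has at least $c_0q$ entries equal to $\pm1$ and satisfies $\|\sum_ex_eX_e\|\le16\sqrt{p/q}$ in operator norm.
\end{lemma}

\section{Problem Formulation}\label{sec:formulation}
\subsection{System Description}
Following~\cite{ISK}, consider
\[
 \dot x(t)=Ax(t)+B\diag(v(t))u(t),\qquad 0\le t\le T,
\]
with $A\in\R^{n\times n}$ and $B=[b_1,\dots,b_m]\in\R^{n\times m}$. Given $\beta\in\{1,\dots,m-1\}$ and $\alpha_j\in(0,T]$, the binary and the relaxed schedules are the measurable functions in
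\begin{align*}
 \mathcal V_0&\triangleq\{v: v(t)\in\{0,1\}^m,\ \|v(t)\|_{\ell^0}\le\beta,\ \|v_j\|_{L^0}\le\alpha_j\},\\
 \mathcal V_1&\triangleq\{v: v(t)\in[0,1]^m,\ \|v(t)\|_{\ell^1}\le\beta,\ \|v_j\|_{L^1}\le\alpha_j\},
\end{align*}
where the conditions hold for all $t$ and $j$. Thus $\mathcal V_0\subset\mathcal V_1$. Put
\[
 W(v)\triangleq\sum_{j=1}^m\int_0^Tv_j(t)\,e^{At}b_jb_j^\top e^{A^\top t}\,dt .
\]
For binary $v$ this is the controllability Gramian, with the schedule read backward from time $T$. Reversing time affects neither the constraints nor the counts below.

A \emph{metric} is a function $J\ge0$ on positive semidefinite matrices that is monotone in $\succeq$ and satisfies $J(cW)=cJ(W)$ for $c>0$. Examples are $\Tr W$, $(\det W)^{1/n}$, $\lambda_{\min}(W)$, and $1/\Tr W^{-1}$ (taken to be zero for singular $W$). Let $J^*\triangleq\sup_{v\in\mathcal V_1}J(W(v))$.

\subsection{Main Problem}
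For binary $w$, write each set $\{t:w_j(t)=1\}$, up to a null set, as a union of as few intervals as possible. These intervals are the \emph{activations} of $w$. Their total number over all $j$ is $\act(w)$, which is infinite if there is no finite representation.

\begin{problem}\label{prob:main}
Given $v\in\mathcal V_1$ and $\eps\in(0,1)$, find $w$ that solves
\begin{equation*}
\begin{aligned}
 &\underset{w}{\text{minimize}} && \act(w)\\
 &\text{subject to} && w\in\mathcal V_0,\quad W(w)\succeq(1-\eps)W(v).
\end{aligned}
\end{equation*}
\end{problem}

Let $\lambda_1,\dots,\lambda_d$ be the roots of the minimal polynomial of $A$, with multiplicity. Define
\begin{align*}
 \omega&\triangleq\max\Bigl\{0,\ \max_k\bigl(|\im\lambda_k|-|\re\lambda_k|\bigr)\Bigr\},\\
 \nu&\triangleq\min\Bigl\{m,\ \beta T/\min_j\alpha_j\Bigr\}.
\end{align*}

\begin{rmk}
Real modes and sufficiently damped modes do not contribute to $\omega$, however fast they are. We always have $\beta\le\nu\le m$. Without $L^0$ constraints, that is, when all $\alpha_j=T$, we have $\nu=\beta$, and \eqref{eq:law} does not depend on $m$.
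\end{rmk}

\section{Analysis}\label{sec:analysis}
Rescaling time preserves $d$, $\omega T$, and $\nu$, so all proofs take $T=1$. Put $L\triangleq d+\omega\ge1$. Let $\mathcal E$ be the space of entire functions $y$ with $\prod_{k=1}^d(\partial-\lambda_k)y=0$, where $\partial$ is differentiation. It contains every impulse response $x^\top e^{At}b_j$.

\subsection{A Bernstein Inequality}
We first split off the rapidly growing modes. No spectral gap is needed. The argument is in the spirit of Tur\'an's method~\cite{Tur84} and uses Ehrenpreis' cutoff functions.

\begin{lemma}[splitting]\label{lem:split}
There is $\sigma\in[200L,201L]$, different from all $\re\lambda_k$, with the following property. Write $y\in\mathcal E$ as $y_-+y_+$, where the exponents of $y_-$ have real part below $\sigma$ and those of $y_+$ have real part above $\sigma$. Then
\begin{align*}
 |y_+(z)|&\lesssim\|y\|_{L^1} &&(z\in\mathbb C,\ \operatorname{dist}(z,[0,\tfrac12])\le\tfrac18),\\
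 |y_-(s)|&\lesssim e^{2\sigma s}\|y\|_{L^1} &&(s\ge\tfrac12),
\end{align*}
where the norm is taken over $(0,1)$.
\end{lemma}
\begin{IEEEproof}
Put $y_k\triangleq\prod_{i<k}(\partial-\lambda_i)y$. Then $y_k'=\lambda_ky_k+y_{k+1}$ and $y_{d+1}=0$, so the Laplace transform of $y(a+\cdot)$ is
\[
 Y_a(\eta)=\sum_{k=1}^d\frac{y_k(a)}{\prod_{i\le k}(\eta-\lambda_i)} .
\]
Let $E$ be $[0,\frac18]$ or $[\frac78,1]$. Convolve a fixed smooth probability density supported in an interval of length $1/16$ with $d$ uniform densities on intervals of length $1/(16d)$. After translation, this gives a smooth probability density $\psi$ supported in $E$ with $|\psi^{(p)}|\lesssim(32d)^p$ for $p\le d$. Define
\[
 R(\eta)\triangleq\int\psi(a)e^{-\eta a}Y_a(\eta)\,da .
\]
For every $a$, the residue of $e^{\eta(z-a)}Y_a(\eta)$ at $\lambda$ is the part of $y(z)$ with exponent $\lambda$. The same is therefore true of $e^{\eta z}R(\eta)$. Integration by parts gives
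\[
 \int\psi e^{-\eta a}y_k\,da=\int ye^{-\eta a}\prod_{i<k}(\eta-\lambda_i-\partial)\psi\,da .
\]
Put $\gamma_i\triangleq32d/|\eta-\lambda_i|$. The sum $\sum_k\gamma_k\prod_{i<k}(1+\gamma_i)$ telescopes, and we obtain
\begin{equation}
 |R(\eta)|\lesssim\|y\|_{L^1}\max_{a\in E}|e^{-\eta a}|\prod_{i=1}^d(1+\gamma_i).
 \label{eq:R}
\end{equation}

The mean of $\log(1+32d/|\sigma-\re\lambda_i|)$ over $\sigma\in[200L,200L+d]$ is at most $2\int_0^{1/2}\log(1+32/u)\,du<6$. Hence we can choose $\sigma$ so that the product in \eqref{eq:R} is at most $e^{6d}$ on the line $\re\eta=\sigma$.

Let $\Gamma_+$ and $\Gamma_-$ consist of the segment $[\sigma-2\ii\sigma,\sigma+2\ii\sigma]$ together with, respectively, the rays
\[
 (\sigma+u)(1\pm2\ii)\quad\text{and}\quad \sigma-u\pm\ii(2\sigma+u),\qquad u\ge0 .
\]
On the rays, $|\im\eta|-|\re\eta|\ge\sigma$, whereas this quantity is at most $\omega$ at each $\lambda_i$. Thus $|\eta-\lambda_i|\ge d$ there, and the product in \eqref{eq:R} is at most $e^{6d}$ on both contours. The region to the right of $\Gamma_+$ contains exactly the $\lambda_i$ with real part above $\sigma$. The region to the left of $\Gamma_-$ contains exactly the others.

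For $y_+$, take $E=[\frac78,1]$. On and to the right of $\Gamma_+$ we have $|\eta|\le\sqrt5\re\eta$. Therefore, for $z$ as in the statement,
\[
 \re\bigl(\eta(z-a)\bigr)\le-\tfrac{3-\sqrt5}{8}\re\eta\le-\tfrac1{11}\re\eta .
\]
The residue theorem gives $|y_+(z)|\lesssim\sigma e^{6d-\sigma/11}\|y\|_{L^1}\lesssim\|y\|_{L^1}$.

For $y_-$, take $E=[0,\frac18]$. If $\re\eta=\sigma-u$ with $u\ge0$, and $s\ge\frac12$, then $\re(\eta(s-a))\le\sigma s-3u/8$. Integration along $\Gamma_-$ gives $|y_-(s)|\lesssim\sigma e^{6d+\sigma s}\|y\|_{L^1}\lesssim e^{2\sigma s}\|y\|_{L^1}$.
\end{IEEEproof}

We now define the local sampling rate. Put $r_k\triangleq L+|\lambda_k|$, $\mu(u)\triangleq\min\{u,1/u\}^{1/8}$, and
\[
 g(r)\triangleq L\,\mu(r/L)+\sum_{k=1}^d\mu(r/r_k),\qquad r>0 .
\]
Then
\begin{equation}
 g(r')\le g(r)\max\{r'/r,\ r/r'\}^{1/8},
 \label{eq:g}
\end{equation}
so $g(r)/r$ decreases strictly from $\infty$ to $0$. Let $\kappa\in(0,1]$ be an absolute constant, to be fixed in the proof of Lemma~\ref{lem:growth}. For $t>0$, define $\Omega(t)$ by
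\[
 g(\Omega(t))=\kappa\, t\,\Omega(t).
\]
On $(0,1)$, set
\[
 \tau(t)\triangleq\min\{t,1-t\},\quad \rho(t)\triangleq\Omega(\tau(t)),\quad D\triangleq\tau\rho .
\]
The function $D$ is locally Lipschitz, and
\begin{equation}
 \int_0^1\rho\lesssim L,\qquad |D'|\le\rho,\qquad L\tau\le\min\{D,D^9\}.
 \label{eq:clock}
\end{equation}
For the first claim, compute the area under $\Omega$ with the axes exchanged:
\[
 \int_0^\infty\Omega(t)\,dt=\int_0^\infty\frac{g(r)}{\kappa r}\,dr=\frac{16(L+d)}{\kappa}.
\]
For the second, $\kappa D=g(D/\tau)$ and \eqref{eq:g} show that $\log D$ is a $\frac17$-Lipschitz function of $\log\tau$. For the third, $g(L)\ge\kappa\tau L$ gives $\rho\ge L$, and then $D\ge g(\rho)\ge(L/\rho)^{1/8}=(L\tau/D)^{1/8}$.

The next lemma shows that $D(t)$ acts as a local degree of the functions in $\mathcal E$.

\begin{lemma}[local growth]\label{lem:growth}
There is an absolute constant $D_0\in(0,1)$ such that the following holds. Let $y\in\mathcal E$, $0<t\le\frac12$, $D=D(t)$, and
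\[
 S\triangleq\|y\|_{L^1}+\int_{t/2}^1t^{1/2}s^{-3/2}|y(s)|\,ds .
\]
\begin{enumerate}
\item[(i)] If $|z-t|\le t/8$, then $|y(z)|\lesssim e^{CD}S$.
\item[(ii)] If $D\le D_0$, then $t|y'(t)|+t^2|y''(t)|\lesssim D^4S$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Put $f(s)\triangleq e^{-3\sigma s}y_-(s)$ and $F(u)\triangleq f(t/2+tu)$. By Lemma~\ref{lem:split}, $|f|\lesssim|y|+\|y\|_{L^1}$ on $[0,\frac12]$ and $|f|\lesssim\|y\|_{L^1}$ on $[\frac12,\infty)$. Hence $\int_0^\infty|F(u)|(1+u)^{-3/2}du\lesssim S$, and the Laplace transform $Y$ of $F$ satisfies
\begin{equation}
 |Y(\eta)|\lesssim S(1+1/\eta)^{3/2}\quad\text{for real }\eta>0 .
 \label{eq:Yreal}
\end{equation}
The function $Y$ is rational and strictly proper. Its poles, with multiplicity, are among the numbers $\eta_k\triangleq t(\lambda_k-3\sigma)$ with $\re\lambda_k<\sigma$. In the rest of the proof, $k$ runs over these indices. Since $3\sigma-\re\lambda_k\ge\sigma+|\re\lambda_k|\ge|\im\lambda_k|$, we have
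\[
 |\arg(-\eta_k)|\le\pi/4,\qquad|\eta_k|\asymp tr_k .
\]

We extend \eqref{eq:Yreal} to the plane by a Bernstein--Walsh argument. Let $\zeta_k$ be the principal square root of $-\eta_k$. The rational function
\[
 Y(-\zeta^2)\Bigl(\frac{\zeta}{1+\zeta}\Bigr)^3\prod_k\frac{\zeta-\zeta_k}{\zeta+\bar\zeta_k}
\]
has no pole in $\re\zeta\ge0$ and vanishes at infinity. It is $O(S)$ on the imaginary axis by \eqref{eq:Yreal}, and hence in the whole half-plane.

Call $\eta\ne0$ \emph{admissible} if $|\arg(-\eta)|\ge\pi/3$, or if $|\eta/\eta_k|\notin(\frac12,2)$ for all $k$. Write such a point as $\eta=-\zeta^2$ with $\re\zeta\ge0$. Then $|\zeta-\zeta_k|\gtrsim\max\{|\zeta|,|\zeta_k|\}$, so
\[
 \Bigl|\frac{\zeta+\bar\zeta_k}{\zeta-\zeta_k}\Bigr|
 \le1+\frac{2\min\{|\zeta|,|\zeta_k|\}}{|\zeta-\zeta_k|}
 \le1+C_0\,\mu\Bigl(\frac{|\eta|}{tr_k}\Bigr),
\]
where $C_0\ge1$ is absolute and does not depend on $\kappa$. Thus, for admissible $\eta$,
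\begin{equation}
 |Y(\eta)|\lesssim S(1+1/|\eta|)^{3/2}\exp\bigl(C_0\,g(|\eta|/t)\bigr).
 \label{eq:Y}
\end{equation}
Fix $\kappa\triangleq1/(16C_0)$. If $|\eta|\ge D$, then $g(|\eta|/t)\le\kappa|\eta|$, because $g(r)/r$ decreases. Therefore
\begin{equation}
 |Y(\eta)|\lesssim Se^{|\eta|/16}\quad(\eta\text{ admissible},\ |\eta|\ge\max\{1,D\}).
 \label{eq:Yfar}
\end{equation}

To prove (i), write $z=t/2+tu$ with $|u-\frac12|\le\frac18$. Recover $F(u)$ by integrating $e^{\eta u}Y(\eta)$ along the arc $|\eta|=\max\{1,D\}$, $|\arg\eta|\le2\pi/3$, and the two radial rays that continue it to infinity. This contour is admissible and has all poles on its left. In the sector $|\arg(-\eta)|\le\pi/3$ we have $\re(\eta u)\le-|\eta|/8$. So \eqref{eq:Yfar} gives $|F(u)|\lesssim e^{2D}S$. Now (i) follows from
\begin{equation}
 y(z)=e^{3\sigma z}f(z)+y_+(z),
 \label{eq:recombine}
\end{equation}
Lemma~\ref{lem:split}, and $\sigma t\lesssim Lt\le D$.

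To prove (ii), note that $\mu(\Omega(t)/r_k)\le g(\Omega(t))\le D$. Hence each $k$ satisfies $tr_k\le D^9$ or $tr_k\ge D^{-7}$. If $D_0$ is small, every pole of $Y$ therefore lies inside one of the sets
\[
 \{|\eta|\le D^8\},\qquad\{|\eta|\ge D^{-6},\ |\arg(-\eta)|\le\pi/3\},
\]
and both boundaries are admissible. For $p=1,2$, the number $t^pf^{(p)}(t)=F^{(p)}(\frac12)$ is the sum of the residues of $\eta^pe^{\eta/2}Y(\eta)$. On the first boundary, \eqref{eq:g} gives $g(|\eta|/t)\le D\cdot D^{-7/8}\le1$. By \eqref{eq:Y}, its contribution is $O(D^{8(p-1/2)}S)=O(D^4S)$. On the second boundary, $|e^{\eta/2}|\le e^{-|\eta|/4}$. By \eqref{eq:Yfar}, its contribution is $O(\exp(-D^{-6}/8)S)=O(D^4S)$.

Finally, $|f(t)|\lesssim S$ by the proof of (i), $|y_+^{(p)}(t)|\lesssim S$ by Lemma~\ref{lem:split} and Cauchy's estimate, and $t\le\sigma t\lesssim D^9$ by \eqref{eq:clock}. Differentiating \eqref{eq:recombine} gives (ii).
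\end{IEEEproof}

\begin{lemma}[Bernstein inequality]\label{lem:bernstein}
There is a substochastic operator $K_0$ such that, for all $y\in\mathcal E$,
\[
 \Psi\triangleq\frac{\tau|y'|+\tau^2|y''|}{\min\{D^2,D^4\}}\lesssim K_0|y|\quad\text{on }(0,1).
\]
\end{lemma}
\begin{IEEEproof}
The reflection $t\mapsto1-t$ changes the signs of the $\lambda_k$ and preserves $\omega$ and $D$. It therefore suffices to treat $t\le\frac12$. The quantity $S$ in Lemma~\ref{lem:growth} is the integral of $|y(s)|$ against $1+t^{1/2}s^{-3/2}\mathbf 1_{\{s\ge t/2\}}$, which is a Schur kernel. This settles the points where $D\le D_0$.

Suppose $D=D(t)>D_0$. Then $\Phi(\zeta)\triangleq y(t+t\zeta/8)$ is $O(e^qS)$ on the closed unit disc, where $q\triangleq1+CD\asymp D$. On the upper unit semicircle, $\re(-\zeta^2+2\ii\zeta)\le-1$. Hence the subharmonic function $|\Phi(\zeta)e^{q(-\zeta^2+2\ii\zeta)}|$ is $O(S)$ there, and it is at most $|\Phi|$ on $[-1,1]$. Compare it with the Poisson integral for the upper half-plane, and argue symmetrically in the lower half-disc. The exponential factor has modulus at least $e^{-3}$ when $|\zeta|\le1/q$. For such nonreal $\zeta$ we get
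\[
 |\Phi(\zeta)|\lesssim S+\int_{-1}^1\frac{|\im\zeta|}{|\zeta-u|^2}\,|\Phi(u)|\,du .
\]
The area mean of $|\im\zeta|/|\zeta-u|^2$ over $|\zeta|\le1/q$ is $O(q(1+q|u|)^{-2})$. Also, for $p=1,2$, $|\Phi^{(p)}(0)|$ is at most $Cq^p$ times the area mean of $|\Phi|$ over that disc. It follows that
\[
 \Psi(t)\lesssim S+\int_{|s-t|\le t/8}\frac{\rho(t)\,|y(s)|}{(1+\rho(t)|s-t|)^2}\,ds .
\]
By \eqref{eq:clock}, $|\rho'|\le2\rho/\tau$, so $\rho(s)\asymp\rho(t)$ when $|s-t|\le t/8$. The last kernel is therefore a Schur kernel too.
\end{IEEEproof}

\subsection{Sampling of Impulse Responses}

\begin{theorem}[sampling]\label{thm:sampling}
Let $T=1$ and $\eps\in(0,1)$. There exist $N\lesssim L/\sqrt\eps$ disjoint open intervals $I_k\subset(0,1)$ with centers $c_k$, functions $\varphi_k\ge0$ with
\[
 \sum_k\varphi_k\le1,\qquad\int_0^1\varphi_k=|I_k|,
\]
and a substochastic operator $K$, such that every $y\in\mathcal E$ satisfies
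\begin{align}
 \Bigl|y-\sum_ky(c_k)\varphi_k\Bigr|&\le\eps K|y|,\label{eq:S1}\\
 \Bigl|\frac{y(c_k+s)+y(c_k-s)}2-y(c_k)\Bigr|&\le\eps\langle K|y|\rangle_k\label{eq:S2}
\end{align}
for all $k$ and $|s|<|I_k|/2$. Here $\langle u\rangle_k\triangleq|I_k|^{-1}\int_0^1\varphi_ku$.
\end{theorem}
\begin{IEEEproof}
Choose $0=t_1<\dots<t_N=1$ so that the integrals of $\rho$ over $[t_k,t_{k+1}]$ have a common value $\delta$. By \eqref{eq:clock}, we can make $\delta^2$ smaller than any given absolute multiple of $\eps$ with $N\lesssim L/\sqrt\eps$. Put $t_0=0$ and $t_{N+1}=t_{N+2}=1$.

Let $\hat\varphi_k$ be the piecewise linear hat function of the node $t_k$, and let
\[
 \hat I_k\triangleq\bigl(\tfrac{t_{k-1}+t_k}2,\tfrac{t_k+t_{k+1}}2\bigr),
\]
with center $c_k$. Then $\sum_k\hat\varphi_k=1$, $\int\hat\varphi_k=|\hat I_k|$, and $\hat\varphi_k\ge\frac12$ on $\hat I_k$. Let $I_k$ be the concentric interval of length $(1-\delta^2)|\hat I_k|$, and put $\varphi_k\triangleq(1-\delta^2)\hat\varphi_k$. Note that the mean of $\Psi$ over $\hat I_k$ is at most $2\langle\Psi\rangle_k$.

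We estimate $e\triangleq y-\sum_iy(c_i)\hat\varphi_i$ on $[t_k,t_{k+1}]$, together with the left side of \eqref{eq:S2}. On $U_k\triangleq(t_{k-1},t_{k+2})$, the function $D$ varies by at most $3\delta$, by \eqref{eq:clock}. So one of two cases occurs.

\emph{Case 1: $D\ge6\delta$ on $U_k$.} Then $\int_{U_k}dt/\tau\le\frac12$. Thus $U_k$ stays away from $0$ and $1$, and each of $D$ and $\tau$ varies on $U_k$ by a factor of at most $2$. By the mean value theorem, each of the three cells of $U_k$ has length $\delta/\rho$, evaluated at one of its points. Since $|(1/\rho)'|\le2/D$, these lengths differ by $O(\delta^2\tau/D^2)$. Therefore
\[
 |U_k|\asymp\delta\tau/D,\qquad|c_i-t_i|\lesssim\delta^2\tau/D^2\quad(i=k,k+1).
\]
Let $a$ be the mean of $y'$ over $U_k$. On $U_k$, the function $y$ differs from an affine function of slope $a$ by at most $|U_k|\int_{U_k}|y''|$. As $\sum_it_i\hat\varphi_i(t)=t$, we obtain on $[t_k,t_{k+1}]$
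\[
 |e|\lesssim\frac{\delta^2\tau}{D^2}|a|+|U_k|\int_{U_k}|y''|\lesssim\frac{\delta^2}{|U_k|}\int_{U_k}\Psi .
\]
Each point lies in at most three of the sets $U_k$, so these averages together define a Schur kernel. The left side of \eqref{eq:S2} is at most $|\hat I_k|\int_{\hat I_k}|y''|\lesssim\delta^2\langle\Psi\rangle_k$.

\emph{Case 2: $D\le9\delta$ on $U_k$.} Here $|y'|\le D^4\Psi/\tau\lesssim\delta^3\rho\Psi$. For $t\in[t_k,t_{k+1}]$, this gives $|e(t)|\lesssim\delta^4\int k_1(t,s)\Psi(s)\,ds$, where
\[
 k_1(t,s)\triangleq\frac{\rho(s)}\delta\sum_i\hat\varphi_i(t)\,\mathbf 1_{\{s\text{ lies between }t\text{ and }c_i\}} .
\]
Take $k_1(t,s)=0$ for $t$ outside the cells in Case 2. We check that $k_1$ is a Schur kernel. Its integral in $s$ is at most $3$. For the other integral, fix $s\le\frac12$; the case $s>\frac12$ is symmetric. Where $k_1\neq0$ we have $\rho(s)/\delta\le9/s$, so the points $t<s$ contribute at most $9$. The points $t>s$ contribute only through indices with $c_i\le s<t_{i+1}$. There are at most two such indices, and each has $\int\hat\varphi_i=|\hat I_i|\le2c_i\le2s$. These points therefore contribute at most $36$.

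Moreover, $\tau\ge\delta^2|\hat I_k|/2$ on $I_k$. So in Case 2 the left side of \eqref{eq:S2} is at most
\[
 \int_{I_k}|y'|\lesssim\frac{\delta^4}{\delta^2|\hat I_k|}\int_{\hat I_k}\Psi\lesssim\delta^2\langle\Psi\rangle_k .
\]

Finally, $y-\sum_ky(c_k)\varphi_k=(1-\delta^2)e+\delta^2y$. By Lemma~\ref{lem:bernstein}, the left sides of \eqref{eq:S1} and \eqref{eq:S2} are thus $O(\delta^2K_1|y|)$ and $O(\delta^2\langle K_0|y|\rangle_k)$, for a substochastic $K_1$ independent of $y$. Take $K\triangleq(K_0+K_1)/2$ and $\delta^2/\eps$ small enough.
\end{IEEEproof}

\subsection{Schedules with Few Activations}
Given the intervals $I_k$, let $\mathcal P$ be the set of $z\in[0,1]^{N\times m}$ with
\[
 \sum_jz_{kj}\le\beta\ \ \forall k,\qquad\sum_k|I_k|z_{kj}\le\alpha_j\ \ \forall j .
\]
We turn $z\in\mathcal P$ into a schedule $w^z$ by a symmetric version of McNaughton's wrap-around rule~\cite{McN59}. Let $E_{kj}\subset[0,1)$ be the interval $[\sum_{i<j}z_{ki},\sum_{i\le j}z_{ki})$ reduced modulo $1$. Set $w^z_j(t)=1$ if, for some $k$,
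\[
 t\in I_k\quad\text{and}\quad2|t-c_k|/|I_k|\in E_{kj},
\]
and $w^z_j(t)=0$ otherwise.

For fixed $k$, each point of $[0,1)$ belongs to at most $\beta$ of the sets $E_{kj}$. Within $I_k$, node $j$ is active on a set of measure $z_{kj}|I_k|$ that is symmetric about $c_k$ and consists of at most three intervals. Thus $w^z\in\mathcal V_0$. Call an entry of $z$ \emph{fractional} if it lies in $(0,1)$. If there are $q$ such entries, then
\begin{equation}
 \act(w^z)\le3(\beta N+q),
 \label{eq:count}
\end{equation}
and $w^z$ changes its value at no more than $2(N+q)$ instants.

We reduce $q$ by iterated partial coloring, as in~\cite{ReiRot20}.

\begin{lemma}[sparsification]\label{lem:sparse}
Let $M_{kj}\succeq0$ be $p\times p$ matrices, and write $M(z)\triangleq\sum_{k,j}z_{kj}M_{kj}$. For all $z^0\in\mathcal P$ and $\eps\in(0,1)$, there is $z\in\mathcal P$ with $O(p/\eps^2+N+\nu)$ fractional entries and
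\[
 (1-\eps)M(z^0)\preceq M(z)\preceq(1+\eps)M(z^0).
\]
\end{lemma}
\begin{IEEEproof}
Entries equal to $0$ or $1$ will never be changed. After restricting to the range of $M(z^0)$ and normalizing, we may assume $M(z^0)=\Id$. Start from $z=z^0$. Suppose the current $z\in\mathcal P$ satisfies $M(z)\preceq2\Id$ and has $q>q_0\triangleq C(p/\eps^2+N+\nu)$ fractional entries $e=(k,j)$. Put $s_e\triangleq\min\{z_e,1-z_e\}$.

Call column $j$ \emph{heavy} if $\sum_k|I_k|z_{kj}>\alpha_j/2$. These weighted sums add up to at most $\beta$, so at most $2\nu$ columns are heavy. Let $\mathcal H$ consist of the $x\in\R^q$ for which the change $z_e\mapsto z_e+s_ex_e$ preserves every row sum and the weighted sum of every heavy column. Its codimension is at most $N+2\nu\le q/5$.

Apply Lemma~\ref{lem:coloring} to $X_e=s_eM_e/2$. After changing the sign of $x$ if necessary, the update moves at least $c_0q/2$ entries to $0$ or $1$. No entry more than doubles, so the columns that were not heavy still respect their budgets, and $z$ stays in $\mathcal P$. The matrix $M(z)$ changes by at most $32\sqrt{p/q}$ in norm.

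Repeat until $q\le q_0$. The values of $q$ decrease geometrically, so the total change at any stage is $O(\sqrt{p/q_0})$. This is at most $\eps$ when $C$ is large, which also maintains $M(z)\preceq2\Id$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}[upper bound]\label{thm:main}
Let $A$, $B$, $T$, $\beta$, and $\alpha_j$ be as in Section~\ref{sec:formulation}. For every $v\in\mathcal V_1$ and $\eps\in(0,1)$ there is $w\in\mathcal V_0$ such that $W(w)\succeq(1-\eps)W(v)$ and
\begin{equation}
 \act(w)\lesssim\frac n{\eps^2}+\frac{\beta(d+\omega T)}{\sqrt\eps}+\nu .
 \label{eq:main}
\end{equation}
The number of distinct switching instants of $w$ obeys the same bound without the factor $\beta$ in the middle term. In particular, for every metric $J$, some $w\in\mathcal V_0$ with these bounds satisfies $J(W(w))\ge(1-\eps)J^*$.
\end{theorem}
\begin{IEEEproof}
It suffices to obtain the factor $1-6\eps$ for $\eps<1/6$. Apply Theorem~\ref{thm:sampling}. On the real functions in $\mathcal E$, define the positive semidefinite quadratic forms
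\[
 G_k(y)\triangleq(1-\eps)y(c_k)^2,\qquad H_k(y)\triangleq\eps\langle K(y^2)\rangle_k .
\]
For $x\in\R^n$, write $y_j(t)\triangleq x^\top e^{At}b_j$. Define symmetric matrices $G(z)$ and $H(z)$, linear in $z$, by
\begin{align*}
 x^\top G(z)x&=\sum_{k,j}z_{kj}|I_k|G_k(y_j),\\
 x^\top H(z)x&=\sum_{k,j}z_{kj}|I_k|H_k(y_j).
\end{align*}

\emph{Step 1: the Gramian of $w^z$.} Use \eqref{eq:S2}, the Cauchy--Schwarz inequality, and $(a+b)^2\ge(1-\eps)a^2-b^2/\eps$. For $|s|<|I_k|/2$ they give
\[
 \tfrac12\bigl(y(c_k+s)^2+y(c_k-s)^2\bigr)\ge G_k(y)-H_k(y).
\]
The active sets of $w^z$ are symmetric in each $I_k$. Hence
\begin{equation}
 W(w^z)\succeq G(z)-H(z)\quad\text{for every }z\in\mathcal P.
 \label{eq:realize}
\end{equation}

\emph{Step 2: absorbing the sampling error.} Squaring \eqref{eq:S1} gives
\[
 y^2\le(1+\eps)\Bigl(\sum_ky(c_k)^2\varphi_k+\eps K(y^2)\Bigr).
\]
The operator $Pu\triangleq\sum_k\langle u\rangle_k\varphi_k$ is substochastic, and so is $K'\triangleq(K+2PK)/3$. With $\theta\triangleq3\eps/(1-2\eps)<1$, we obtain
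\[
 \sum_k\bigl(G_k(y)-2H_k(y)\bigr)\varphi_k\ge(1-2\eps)(\Id-\theta K')(y^2).
\]
Apply to both sides the substochastic operator
\[
 Q\triangleq(1-\theta)\sum_{i\ge0}(\theta K')^i .
\]
Since $Q(\Id-\theta K')=(1-\theta)\Id$, the result is
\begin{equation}
 \sum_k\bigl(G_k(y)-2H_k(y)\bigr)Q\varphi_k\ge(1-5\eps)y^2 .
 \label{eq:absorb}
\end{equation}
Define $z^0_{kj}\triangleq|I_k|^{-1}\int_0^1v_j\,Q\varphi_k$. From $\int Q\varphi_k\le|I_k|$ we get $z^0_{kj}\in[0,1]$ and $\sum_jz^0_{kj}\le\beta$. From $\sum_kQ\varphi_k\le1$ we get $\sum_k|I_k|z^0_{kj}\le\alpha_j$. Thus $z^0\in\mathcal P$. Take $y=y_j$ in \eqref{eq:absorb}, multiply by $v_j$, integrate, and sum over $j$. This yields
\begin{equation}
 G(z^0)-2H(z^0)\succeq(1-5\eps)W(v).
 \label{eq:dominate}
\end{equation}

\emph{Step 3: sparsification.} Apply Lemma~\ref{lem:sparse} with $p=2n$ to the block diagonal matrix $M(z)=\diag(G(z),H(z))$. For the resulting $z$, inequalities \eqref{eq:realize} and \eqref{eq:dominate} give
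\begin{align*}
 W(w^z)&\succeq(1-\eps)G(z^0)-(1+\eps)H(z^0)\\
 &\succeq(1-\eps)\bigl(G(z^0)-2H(z^0)\bigr)\succeq(1-6\eps)W(v).
\end{align*}
The counts follow from \eqref{eq:count}, the sentence after it, and $N\lesssim L/\sqrt\eps$. For the last assertion, apply the result with $\eps/2$ to a schedule $v$ with $J(W(v))\ge(1-\eps/2)J^*$.
\end{IEEEproof}

\begin{rmk}
The intervals $I_k$ depend only on the minimal polynomial of $A$, on $T$, and on $\eps$. The proof of \eqref{eq:realize} also applies to the relaxed schedule with components $\sum_kz_{kj}\mathbf 1_{I_k}$. By \eqref{eq:dominate}, restricting the relaxed problem to these schedules retains at least a fraction $1-5\eps$ of $J^*$ when $\eps<1/6$. For concave $J$, this is a convex program with $O(m(d+\omega T)/\sqrt\eps)$ variables, regardless of the conditioning of the Gramian.
\end{rmk}

\subsection{Sharpness}
The bound cannot be improved even if only one standard metric has to be approximated.

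\begin{theorem}[lower bound]\label{thm:lower}
There is an absolute constant $\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, $T>0$, and $\omega\ge0$. Let $n\ge d\ge2$ and $\nu\ge\beta\ge1$ be integers with $n\ge\eps^{-3}$. Then there are an instance with these $T$ and $\beta$, whose other parameters are at most $n$, $d$, $\omega$, and $\nu$, and a metric $J\in\{\Tr,\lambda_{\min}\}$, such that every $w\in\mathcal V_0$ with $J(W(w))\ge(1-\eps)J^*$ has
\[
 \act(w)\gtrsim\frac n{\eps^2}+\frac{\beta(d+\omega T)}{\sqrt\eps}+\nu .
\]
Without the condition $n\ge\eps^{-3}$, the same holds with the first term omitted.
\end{theorem}
\begin{IEEEproof}
It suffices to give an instance for each term. We may assume $\act(w)<\infty$.

\emph{The term $\nu$.} If $\nu=\beta$, the middle term is larger. Otherwise take one state, $A=0$, $m=\nu$, $b_j=1$, and $\alpha_j=\beta/\nu$. Then $J^*=\beta$, and each node contributes at most $\beta/\nu$. So at least $(1-\eps)\nu$ nodes are activated.

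\emph{The middle term.} We use a complex function $f=|f|e^{\ii\psi}$ on $[0,1]$ with
\begin{equation}
 1\le|f|^2\le4/3,\qquad\Lambda/2\le|\psi'|\le2\Lambda .
 \label{eq:phase}
\end{equation}
For $\Lambda=\omega>0$, take $f(t)=e^{\ii\omega t}$, and let $A$ be the $2\times2$ skew-symmetric matrix with eigenvalues $\pm\ii\omega$. For $\Lambda=d-1$, let $A$ be the upper triangular nilpotent Jordan block of size $d$. Take $f=\mathsf T+\ii\mathsf U$, where $\mathsf T=\mathsf T_\Lambda(u)$ and $\mathsf U=\mathsf U_{\Lambda-1}(u)$ are Chebyshev polynomials of the first and second kinds, and $u=t-\frac12$. Then \eqref{eq:phase} follows from $\mathsf T^2+(1-u^2)\mathsf U^2=1$ and
\[
 -|f|^2\psi'=\Lambda\mathsf U^2+\frac{\Lambda\mathsf T^2-u\mathsf T\mathsf U}{1-u^2}.
\]

In both cases, for every angle $\phi$ there is a vector $b_\phi$ such that the first component of $e^{At}b_\phi$ is $\re(e^{-\ii\phi}f)=|f|\cos(\psi-\phi)$. Let $B$ contain $\beta$ copies of $b_\phi$ for each $\phi$ in a finite $\sqrt\eps$-net of the circle. Take $\alpha_j=1$ and $J=\Tr$. By scaling down all state coordinates except the first, we can ensure $\Tr W(v)\le W(v)_{11}+\eps\beta$ for all $v\in\mathcal V_1$. This does not change $d$, $\omega$, or $W(v)_{11}$.

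Activating at each time the copies of the angle nearest to $\psi(t)$ shows that $J^*\ge(1-\eps)\beta\int|f|^2$. Therefore
\begin{equation}
 \beta\int_0^1|f|^2-W(w)_{11}\le4\eps\beta .
 \label{eq:loss}
\end{equation}
By \eqref{eq:phase} and a change of variable, the integral of $\sin^2(\psi-\phi)$ over an interval of length $\ell$ is at least $c\ell\min\{1,\Lambda^2\ell^2\}$, with $c>0$ absolute. Let $\ell_i$ be the lengths of the activations of $w$. Then \eqref{eq:loss} implies
\[
 \Bigl(\beta-\sum_i\ell_i\Bigr)+c\sum_i\ell_i\min\{1,\Lambda^2\ell_i^2\}\le4\eps\beta,
\]
and both terms on the left are nonnegative. For small $\eps$, the total length is thus at least $3\beta/4$. The activations longer than $\ell_*\triangleq4\sqrt{\eps/c}/\Lambda$ have total length at most $\beta/4$. Hence $\act(w)\ge\beta/(2\ell_*)\gtrsim\beta\Lambda/\sqrt\eps$.

\emph{The term $n/\eps^2$.} We adapt the Alon--Boppana argument, which was used for related lower bounds in~\cite{BSS,NST}. Let $p\triangleq n+1$, and take as state space the vectors in $\R^p$ with zero sum. Let $A=0$, $\alpha_j=1$, and $J=\lambda_{\min}$. For each pair of coordinates, let $B$ contain $\beta$ copies of the difference of the two unit vectors. The constant schedule $v_j=\beta/m$ shows that $J^*\ge2\beta/n$.

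The matrix $nW(w)/(2\beta)$ is the Laplacian of a weighted graph on $p$ vertices with at most $\act(w)$ edges. Let $(a_{il})$ be its adjacency matrix and $a_i\triangleq\sum_la_{il}$ its weighted degrees. Then $\sum_ia_i\le n$, and the Laplacian dominates $(1-\eps)(\Id-\mathbf 1\mathbf 1^\top/p)$. Consequently, the numbers $h_i\triangleq a_i-1+2\eps$ satisfy $h_i\ge0$ and $\sum_ih_i\le2\eps p$, and
\begin{equation}
 \sum_{i,l}a_{il}x_ix_l\le\sum_ih_ix_i^2+\frac1p\Bigl(\sum_ix_i\Bigr)^2\quad\forall x\in\R^p .
 \label{eq:AB}
\end{equation}

Put $q\triangleq(16\eps)^{-2}$, and suppose there are at most $pq/16$ edges. Let $U$ be the set of vertices with $a_i\le2$ and at most $q$ neighbors. The vertices with $a_i>2$ satisfy $a_i\le2h_i$, so their total weighted degree is at most $4\eps p$. At most $p/8$ other vertices lie outside $U$, and their total weighted degree is at most $p/4$. For $\eps\le1/40$, therefore,
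\[
 \sum_{i,l\in U}a_{il}\ge(1-2\eps)p-2(4\eps p+p/4)\ge p/4 .
\]
For each $i\in U$, apply \eqref{eq:AB} to the vector that equals $1$ at $i$, $q^{-1/2}$ at the neighbors of $i$ in $U$, and $0$ elsewhere. Summing over $i\in U$ gives
\[
 8\eps p=\frac p{2\sqrt q}\le2\sum_ih_i+(1+\sqrt q)^2\le4\eps p+\frac1{64\eps^2}.
\]
This contradicts $p\ge\eps^{-3}$. Hence $\act(w)>pq/16\gtrsim n/\eps^2$.
\end{IEEEproof}

\subsection{Example}
Let $A$ have real eigenvalues, as for diffusion or consensus on an undirected weighted graph. Take $B=\Id$, $\beta=1$, and $\alpha_j=T/n$, with $n\ge2$. Then $\omega=0$ and $\nu=n$, so \eqref{eq:main} reduces to $O(n/\eps^2)$. Let $W_{\rm full}$ be the Gramian with all nodes permanently active. Theorem~\ref{thm:main} with $v_j=1/n$ and $\eps=\frac12$ gives a schedule with $O(n)$ activations and
\[
 W(w)\succeq\frac1{2n}W_{\rm full}.
\]
Thus one actuator, visiting each node a bounded number of times on average, reaches every target with at most $2n$ times the energy of full actuation. This holds for all weights and horizons. The case $A=0$ shows that a factor $n$ in energy, and $n$ activations, can be unavoidable.

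A uniform time grid cannot give such a result. Take $n=2$, $A=-\lambda\Id$ with $\lambda>0$, $B=\Id$, $\beta=1$, and $\alpha_j=T/2$. If $w\in\mathcal V_0$ is constant on each of $N$ equal slots, one node misses the first slot. For $J=\lambda_{\min}$ this gives $J(W(w))\le2e^{-2\lambda T/N}J^*$. Reaching half of the optimum therefore requires $N\gtrsim\lambda T$ slots, whereas the number of intervals in Theorem~\ref{thm:sampling} is bounded independently of $\lambda$.

\section{Application to Rebalancing of Mobility Networks}\label{sec:application}
\subsection{Problem Formulation}
In the rebalancing model of~\cite[Section~V]{ISK} with constant coefficients, the numbers of parked and traveling vehicles obey $\dot x=Ax+Bu$. The input $u(t)\in[0,1]^m$ lists the rebalancing rates on the routes, and at most $\beta$ routes are served at once. The state must move from $x_0$ to $x_d$ with small $\|u\|_{L^0}$. Each activation corresponds to assigning a team to a route. As in that formulation, we impose no state constraints.

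Put $\xi\triangleq x_d-e^{AT}x_0$ and $v(t)\triangleq u(T-t)$. For a cost level $c>0$, call $v$ \emph{feasible} if $v(t)\in[0,1]^m$, $\|v(t)\|_{\ell^1}\le\beta$, and $\|v\|_{L^1}\le c$. Define the compact convex sets
\[
 \mathcal R_c\triangleq\Bigl\{\int_0^Te^{At}Bv(t)\,dt:v\text{ feasible}\Bigr\},\quad\Delta_c\triangleq\mathcal R_c-\mathcal R_c .
\]

\begin{problem}\label{prob:steer}
Given $\xi\in\mathcal R_c$, find a binary $w$ with few activations such that $\|w(t)\|_{\ell^0}\le\beta$ for all $t$, $\|w\|_{L^0}\le c$, and $\int_0^Te^{At}Bw(t)\,dt=\xi$.
\end{problem}

\subsection{Analysis}
The next theorem requires a margin for the target, but neither controllability nor normality. This matters for the mobility model, which conserves the number of vehicles and so is not controllable.

\begin{theorem}[exact steering]\label{thm:steer}
Let $A$ and $B$ be any constant matrices, and suppose $\xi+\eps\Delta_c\subset\mathcal R_c$ for some $\eps\in(0,1)$. Then some $w$ meets all requirements of Problem~\ref{prob:steer} with
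\[
 \act(w)\lesssim n+\frac{\beta(d+\omega T)}{\sqrt\eps}.
\]
\end{theorem}
\begin{IEEEproof}
Apply Theorem~\ref{thm:sampling} with $\eps/2$. Let $\mathcal P_c$ be the polytope of $z\in[0,1]^{N\times m}$ with row sums at most $\beta$ and $\sum_{k,j}|I_k|z_{kj}\le c$. Put
\[
 \mathcal Lz\triangleq\sum_{k,j}|I_k|z_{kj}e^{Ac_k}b_j,\qquad F(z)\triangleq\int_0^1e^{At}Bw^z(t)\,dt,
\]
and $\mathcal Q\triangleq\mathcal L\mathcal P_c$. The map $F$ is continuous.

Let $h$ be the support function of $\Delta_c$, and let $y_j(t)=x^\top e^{At}b_j$. If $v$ is feasible, then so is $(K^*v_j)_j$, because $K$ is substochastic. Split each $K^*v_j$ according to the sign of $y_j$. This gives two feasible controls, and hence
\begin{equation}
 \sum_j\int_0^1v_jK|y_j|=\sum_j\int_0^1(K^*v_j)|y_j|\le h(x).
 \label{eq:support}
\end{equation}
For feasible $v$, the point with entries $\langle v_j\rangle_k$ lies in $\mathcal P_c$. So \eqref{eq:S1} and \eqref{eq:support} give $\mathcal R_c\subset\mathcal Q+\frac\eps2\Delta_c$. Combining this with the margin assumption and subtracting support functions, we get
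\begin{equation}
 \xi+\tfrac\eps2\Delta_c\subset\mathcal Q .
 \label{eq:inside}
\end{equation}
Conversely, for $z\in\mathcal P_c$ the control $v_j=\sum_kz_{kj}\varphi_k$ is feasible. So \eqref{eq:S2}, the symmetry of $w^z$, and \eqref{eq:support} give
\begin{equation}
 F(z)-\mathcal Lz\in\tfrac\eps2\Delta_c .
 \label{eq:pulse}
\end{equation}

For $\zeta\in\mathcal Q$, let $z(\zeta)$ be the lexicographically smallest point of the fiber $\{z\in\mathcal P_c:\mathcal Lz=\zeta\}$. It is a vertex of the fiber, so it has at most $n+N+1$ fractional entries. The nonempty fibers of a linear map on a polytope vary Lipschitz continuously in the Hausdorff distance~\cite{WalWet69}. Hence the first entry of $z(\zeta)$ is continuous in $\zeta$. Appending that coordinate to $\mathcal L$ and repeating the argument shows that all entries are continuous.

By \eqref{eq:inside}, \eqref{eq:pulse}, and $\Delta_c=-\Delta_c$, the continuous map
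\[
 \zeta\mapsto\xi-\bigl(F(z(\zeta))-\zeta\bigr)
\]
sends $\mathcal Q$ into itself. Brouwer's theorem gives a fixed point, at which $F(z(\zeta))=\xi$. The schedule $w^{z(\zeta)}$ has the required properties, by \eqref{eq:count}.
\end{IEEEproof}

\begin{rmk}
Suppose that $\xi+\gamma\Delta_{\beta T}\subset\mathcal R_{\beta T}$ for some $\gamma\in(0,1)$, so that the target has margin $\gamma$ when the cost is unrestricted. Let $c^*$ be the least $L^1$ cost of reaching $\xi$, which is a lower bound on the least $L^0$ cost. By convexity, for every $\theta\in(0,1)$ the assumption of Theorem~\ref{thm:steer} holds with $c=(1-\theta)c^*+\theta\beta T$ and $\eps=\theta\gamma$. The theorem then gives exact rebalancing with a cost within $\theta\beta T$ of the optimum.
\end{rmk}

\begin{rmk}
For signed inputs, as in maximum hands-off control~\cite{NagQueNes16}, replace $B$ by $[B,-B]$. Then $\Delta_c=2\mathcal R_c$. For $\eps<\frac12$, every point of $(1-2\eps)\mathcal R_c$ is therefore reached exactly by a control with values in $\{0,\pm1\}$, at most $\beta$ active inputs, $L^0$ cost at most $c$, and $O(n+\beta(d+\omega T)/\sqrt\eps)$ pulses. This count does not depend on the number of inputs.
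\end{rmk}

\section{Conclusion}\label{sec:conclusion}
For linear time-invariant systems, the performance promised by the convex relaxation of control node scheduling can be approached with a number of activations that is linear in the state dimension, for fixed $\beta$ and accuracy. Only oscillation and small time budgets add to this number. The bound holds for all monotone homogeneous Gramian metrics, and it is optimal up to an absolute constant in the range of Theorem~\ref{thm:lower}. We have not optimized the constants, and our schedules have no guaranteed minimum dwell time. It remains open whether the term $n/\eps^2$ is necessary when $B=\Id$, and what replaces $d+\omega T$ for time-varying networks.

\end{document}
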